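\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\title{Chattering Forces Concentration in Generic Smooth\\
First-Order Non-Convex Mean Field Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study first-order mean field games on $\T^d$ with no convexity in the control. The dynamics and the cost are smooth and depend on the distribution of the agents in a nonlocal, Lipschitz way. The minimizers of the Hamiltonian are assumed to be of finite type, which holds after a generic perturbation of the control cost. For a residual set of smooth potentials added to the cost, we prove that every relaxed equilibrium with bounded controls, from every initial distribution, is stratified: at almost every time, the agents who mix velocities spanning $j$ dimensions are concentrated on a countably $(d-j)$-rectifiable set. In particular, an absolutely continuous equilibrium is generated by an ordinary feedback control. The same holds for minimizers of the mean field type control problem when the data are differentiable in the measure. For every $j$, there are games in which the dimension $d-j$ is attained for an open set of potentials.
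\end{abstract}

\section{Introduction}

Relaxed controls have a concrete meaning in deep learning. In the continuous-depth limit of a residual network, a layer of infinite width is a probability measure on the parameters, and a layer with one neuron is a Dirac mass (see \cite{DD}). Guided by this picture, Mendico, Wang and Xu \cite{MWX} studied a population in which each agent selects a measure of its own at every time. Before relaxation, the problem of an agent is
\[
\min_{u(\cdot)}\int_0^T L(\gamma(t),u(t),m_t)\,dt
\quad\text{subject to}\quad \dot\gamma(t)=f(\gamma(t),u(t),m_t),
\]
where $m_t$ is the distribution of the population and no convexity in $u$ is assumed. They combine the Lagrangian notion of equilibrium \cite{CC} with relaxed controls \cite{Warga}. They return to ordinary controls under a convexity condition of Filippov--Roxin type, as Lacker \cite{Lacker} did in the stochastic setting.

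For a non-convex problem this leaves a basic question open: which agents really need a measure? An agent who mixes several velocities is said to \emph{chatter}. Chattering cannot be removed by a small perturbation of the data, and for special data it fills a set of positive volume. We show that, once a generic potential is added to the cost, \emph{each dimension of chattering costs the population one dimension of space}. The convexity condition is thereby replaced by an alternative: either the equilibrium is generated by an ordinary feedback, or a positive mass of agents collapses onto hypersurfaces.

Surfaces that attract optimal trajectories and carry mixed controls are classical. They are the universal surfaces of Isaacs \cite{Isaacs} and the turnpikes of generic planar syntheses \cite{BP}. In higher dimension, Chitour, Jean and Tr\'elat \cite{CJT} describe the singular trajectories of generic control-affine systems. These works treat one agent with prescribed data. In a game, the data seen by an agent depend on the unknown curve $m$, which ranges over an infinite-dimensional set and is only Lipschitz in time. Our perturbation must work for all these curves at once, and it is only a function of $x$, as in Ma\~n\'e's notion of genericity \cite{Mane}. For first-order games, Bressan and Nguyen \cite{BN} prove generic uniqueness of the best reply of almost every player. Their dynamics are affine and their costs convex in the control, so there is no chattering.

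The conclusion resembles the stratification of the singular set of a semiconcave function \cite{AAC}, but the sets are different. There, one point carries several costates. Here, one costate carries several velocities, the value function may be differentiable, and the statement is false without genericity. We know of no earlier bound on the size of the chattering set of a mean field equilibrium.

\subsection*{Relaxation method}

Fix $T>0$, a terminal cost $g\in C^\infty(\T^d)$ and a potential $V\in C^\infty(\T^d)$. Let $\RR_\varrho$ be the narrowly compact set of measures $\mu=dt\otimes\mu_t$ on $[0,T]\times\overline B_\varrho$, where $B_\varrho\subset\R^n$ is the ball of radius $\varrho$ and each $\mu_t$ is a probability. Put $\RR=\bigcup_\varrho\RR_\varrho$. Given $m\in C([0,T];\PP(\T^d))$, a pair $(x,\mu)\in\T^d\times\RR$ determines the trajectory $\gamma=\gamma^m_{x,\mu}$ by
\[
\dot\gamma(t)=\int f(\gamma(t),u,m_t)\,\mu_t(du),\qquad \gamma(0)=x,
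\]
and the cost
\[
J^m(x,\mu)=\int_0^T\Big(\int L(\gamma(t),u,m_t)\,\mu_t(du)+V(\gamma(t))\Big)dt+g(\gamma(T)).
\]
A \emph{plan} is a probability $P$ on $\T^d\times\RR_\varrho$, for some $\varrho$, whose first marginal is the initial distribution $m_0$. Its \emph{flow} $m^P$ is the curve $m$ such that $m_t$ is the law of $\gamma^m_{x,\mu}(t)$ under $P$ for every $t$. Under (H1) below, Picard iteration shows that the flow exists, is unique and is Lipschitz.

\begin{definition}
A plan $P$ is a \emph{relaxed equilibrium} if $\mu$ minimizes $J^{m^P}(x,\cdot)$ over $\RR$ for $P$-a.e.\ $(x,\mu)$. It is an \emph{optimal plan} if it minimizes $\int J^{m^P}dP$ among all plans.
\end{definition}

The first notion is the game, which is the fixed point problem of \cite{MWX}. The second is the problem of a central planner.

Let $m=m^P$. Define a Borel kernel $\hat\mu_{t,x}\in\PP(\overline B_\varrho)$ by
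\[
\iint\phi(t,\gamma(t),u)\,\mu(dt,du)\,dP=\iiint\phi(t,x,u)\,\hat\mu_{t,x}(du)\,m_t(dx)\,dt
\]
for all bounded Borel $\phi$. It collects the controls of all the agents located at $x$ at time $t$.

\begin{definition}
The \emph{chattering dimension} $\dd(t,x)$ is the dimension of the affine hull of $\{f(x,u,m_t):u\in\operatorname{spt}\hat\mu_{t,x}\}$.
\end{definition}

The function $\dd$ is Borel, being the rank of a covariance matrix. For almost every agent and time, $\mu_t$ is carried by $\operatorname{spt}\hat\mu_{t,\gamma(t)}$. Hence $\dd$ also bounds the dimension of the velocities mixed by each individual.

\subsection{Assumptions}

Let $f$ and $L$ be defined on $\T^d\times\R^n\times\PP(\T^d)$, with values in $\R^d$ and $\R$. Put
\[
h(x,p,u,m)=p\cdot f(x,u,m)+L(x,u,m).
\]
\begin{enumerate}[\bfseries(H1)]
\item For every $k\ge1$, the map $m\mapsto(f,L)(\cdot,\cdot,m)$ is Lipschitz from $(\PP(\T^d),d_1)$ to $C^k(\T^d\times\overline B_k)$. We call its Lipschitz constant $\ell_k$.
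\item For all $(x,p,m)$, every global minimizer $\bar u$ of $h(x,p,\cdot,m)$ is of \emph{finite type}. This means that there are $n$ polynomials in the $u$-derivatives of $h$, with rational coefficients, which vanish at $\bar u$ and whose Jacobian with respect to $u$ is invertible at $\bar u$.
\end{enumerate}
The number of minimizers is not prescribed, and they may be degenerate.

\begin{proposition}\label{prop:H2}
Assume (H1). Then (H2) holds in each of the following cases.
\begin{enumerate}[(1)]
\item All the minimizers are non-degenerate.
\item The function $h$ is real analytic in $u$ and its minimizers are isolated.
\item $L$ is replaced by $L+R(u)$, where $R$ belongs to a residual subset of $C_b^\infty(\R^n)$ depending on $f$ and $L$.
\end{enumerate}
\end{proposition}

The next assumption is needed only for optimal plans, and the last one only for existence.
\begin{enumerate}[\bfseries(H1)]
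\setcounter{enumi}{2}
\item There is a map $(f',L')(x,u,m,y)$, smooth in $y\in\T^d$ and jointly continuous together with all its $y$-derivatives, such that for all $m,\tilde m\in\PP(\T^d)$
\[
(f,L)(x,u,\tilde m)-(f,L)(x,u,m)=\int_0^1\!\!\int(f',L')(x,u,m+s(\tilde m-m),y)\,(\tilde m-m)(dy)\,ds.
\]
\item There are $q>q_0\ge1$ and $C>0$ such that $|f|\le C(1+|u|^{q_0})$ and $L\ge|u|^q/C-C$. Moreover $f$ and $L$ are Lipschitz in $(x,m)$, with constants $C$ and $C(1+|u|^q)$ respectively.
\end{enumerate}
Under (H1) and (H4), relaxed equilibria and optimal plans exist, and an agent loses nothing by using bounded controls (Appendix \ref{app:exist}).

\subsection{Main results}

\begin{theorem}\label{thm:main}
Assume (H1) and (H2). There is a residual set $\VV\subset C^\infty(\T^d)$, depending only on $f$ and $L$, with the following property. Let $V\in\VV$ and $m_0\in\PP(\T^d)$. Let $P$ be a relaxed equilibrium or, if (H3) holds, an optimal plan, and let $m=m^P$. Then there are countably $(d-j)$-rectifiable sets $\Sigma^j_t\subset\T^d$, $1\le j\le d$, such that for a.e.\ $t\in[0,T]$
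\[
m_t\big(\{x:\dd(t,x)\ge j\}\setminus\Sigma^j_t\big)=0 .
\]
\end{theorem}

For $j=d$, this says that chattering in all directions takes place only at atoms of $m_t$. For $j=1$, it gives ordinary controls without convexity.

\begin{theorem}\label{thm:strict}
In the setting of Theorem \ref{thm:main}, there is a bounded Borel feedback $\alpha:[0,T]\times\T^d\to\R^n$ such that, for $P$-a.e.\ $(x,\mu)$ and a.e.\ $t$ with $\gamma(t)\notin\Sigma^1_t$,
\begin{equation}\label{eq:feedback}
\int(f,L)(\gamma(t),u,m_t)\,\mu_t(du)=(f,L)\big(\gamma(t),\alpha(t,\gamma(t)),m_t\big).
\end{equation}
Suppose moreover that, for a.e.\ $t$, the measure $m_t$ vanishes on countably $(d-1)$-rectifiable sets, for instance because it is absolutely continuous. Then replacing each $\mu_t$ by $\delta_{\alpha(t,\gamma(t))}$ gives an equilibrium (respectively, an optimal plan) with the same trajectories and the same costs.
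\end{theorem}

Concentration does occur in a stable way, and none of the dimensions can be lowered.

\begin{theorem}\label{thm:sharp}
Let $1\le j\le d$, $g=0$, and let $m_0$ be the Lebesgue measure. There are times $T>T_0>0$, data satisfying (H1)--(H4), and a non-empty open set of potentials for which every relaxed equilibrium has the following properties at a.e.\ $t\in[T_0,T]$.
\begin{enumerate}[(1)]
\item The velocities mixed by almost every agent span $j$ dimensions, and $\dd(t,\cdot)=j$ holds $m_t$-a.e. In particular, no equilibrium uses ordinary controls.
\item The measure $m_t$ is equivalent to the surface measure of a smooth torus of dimension $d-j$.
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem \ref{thm:main} fails for some smooth potentials. Take $d=n=1$, $f=u$, $L=(u^2-1)^2$ and $g=0$. Let $V\ge0$ vanish exactly on a Cantor set of positive measure, and let $m_0$ be uniform on that set. The only way to pay nothing is to stay at rest with $\mu_t=\frac12(\delta_{-1}+\delta_1)$. The equilibrium has a bounded density, and every agent chatters.
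\end{remark}

\begin{remark}
The strict equilibria of \cite{MWX} are also required to assign a single trajectory to each starting point. Theorem \ref{thm:strict} does not assert this, since the feedback may be discontinuous. Also, each agent here has its own control, as in the model of \cite{MWX}. We do not treat the training problem in which one control is shared by all the data.
\end{remark}

The proof has two parts. An agent who mixes velocities along $j$ directions can shift its position along them almost for free. This improves the semiconcavity inequality for the value function, and Minty's change of variables \cite{Minty} then leaves only $d-j$ parameters for the chattering states modulo these directions. The agent must also satisfy $j$ switching equations, which contain $\nabla V$. For generic $V$, these equations and their derivatives remove the $j$ remaining directions.

\medskip
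\noindent\textbf{Structure of this paper.} Section \ref{sec:opt} derives the switching equations and the improved inequality. Section \ref{sec:generic} constructs the generic potentials and proves Proposition \ref{prop:H2}. The three theorems are proved in Section \ref{sec:strat}. Appendix \ref{app:not} collects notation and facts from measure theory, Appendix \ref{app:planner} proves Lemma \ref{lem:planner}, and Appendix \ref{app:exist} deals with existence.

\section{Optimality conditions for chattering agents}\label{sec:opt}

Throughout this section we assume (H1) and (H2).

\subsection{Reduction to an individual problem}

An \emph{environment} is a pair $(m,\Pi)$. Here $m$ is a Lipschitz curve in $\PP(\T^d)$, and $\Pi(t,x)$ is a Borel function, smooth in $x$ and bounded together with each $x$-derivative. A pair $(x,\mu)$ is \emph{optimal} in this environment if $\mu$ minimizes over $\RR$ the cost
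\begin{equation}\label{eq:envcost}
J^m(x,\mu)+\int_0^T\Pi(t,\gamma^m_{x,\mu}(t))\,dt .
\end{equation}
A relaxed equilibrium $P$ is carried by pairs that are optimal in $(m^P,0)$. For the planner, $\Pi$ is the price of the effect of one agent on the others. Under (H3), put
\[
\Gamma_{k,N}=\sup\big\{\|(f',L')(x,u,m,\cdot)\|_{C^k(\T^d)}:\ x\in\T^d,\ |u|\le N,\ m\in\PP(\T^d)\big\}.
\]
If (H3) is not assumed, put $\Gamma_{k,N}=0$.

\begin{lemma}\label{lem:planner}
Assume (H3). An optimal plan $P$ is carried by pairs that are optimal in an environment $(m^P,\Pi)$. For some integer $N$, we have $\|\Pi(t,\cdot)\|_{C^k}\le N\Gamma_{k,N}$ for all $t$ and $k$.
\end{lemma}

Fix an environment and a radius $\varrho$. Let $w(t,x)$ be the value function of the cost \eqref{eq:envcost} on $[t,T]$, with controls in $\RR_\varrho$. It is continuous. Write $h_t=h(\cdot,\cdot,\cdot,m_t)$. By (H1), the difference quotients of $t\mapsto h_t$ are relatively compact in $C^\infty$. For a.e.\ $t$ they converge on a countable dense set of points. Hence $t\mapsto h_t$ has a derivative $\dot h_t$ in $C^\infty$ for all $t$ in a Borel set $I\subset(0,T)$ of full measure.

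For $t\in I$ and $\omega=(x,p,u_0,\dots,u_j)\in\Omega_j:=\T^d\times\R^d\times(\R^n)^{j+1}$, define for $1\le i\le j$
\begin{align}
S_i&=h_t(x,p,u_i)-h_t(x,p,u_0),\qquad v_i=\partial_pS_i,\qquad \zeta_i=\partial_xS_i,\notag\\
B_i&=\dot h_t(x,p,u_i)-\dot h_t(x,p,u_0)+\zeta_i\cdot\partial_ph_t(x,p,u_0)\label{eq:B}\\
&\qquad-v_i\cdot\big(\partial_xh_t(x,p,u_0)+\nabla\Pi(t,x)+\nabla V(x)\big).\notag
\end{align}
Thus $v_i=f(x,u_i,m_t)-f(x,u_0,m_t)$. For $a\in\R^j$ we write $v_a=\sum a_iv_i$ and $\zeta_a=\sum a_i\zeta_i$.

\subsection{Proof of the second-order conditions}

\begin{proposition}\label{prop:opt}
There is a constant $C_0$ with the following property. Let $(x_0,\mu)$ be optimal, with $\mu\in\RR_\varrho$ and trajectory $\gamma$. There is a Lipschitz curve $p$ such that, for a.e.\ $t\in I$, the measure $\mu_t$ is purely atomic and, for any distinct atoms $u_0,\dots,u_j$ of $\mu_t$, the point $\omega=(x,p,u_0,\dots,u_j)$ with $x=\gamma(t)$, $p=p(t)$ satisfies:
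\begin{enumerate}[(a)]
\item each $u_i$ minimizes $h_t(x,p,\cdot)$ on $\R^n$;
\item $B_i(\omega)=0$ for $1\le i\le j$;
\item as $(\xi,a)\to0$ in $\R^d\times\R^j$,
\begin{equation}\label{eq:star}
w(t,x+\xi)\le w(t,x)+p\cdot\xi+C_0|\xi+v_a|^2+\zeta_a\cdot\big(\xi+\tfrac12v_a\big)+o(|\xi|^2+|a|^2).
\end{equation}
\end{enumerate}
\end{proposition}

For $a=0$, \eqref{eq:star} is the usual semiconcavity inequality. The variations in the proof, and the identity \eqref{eq:goh}, go back to Goh \cite{Goh}. We apply them to a displaced initial point as well.

\begin{proof}
\emph{Step 1: first order.} Let $W(t,y)$ be the cost on $[t,T]$ of the trajectory that starts from $y$ at time $t$ and uses the control $\mu$. It is smooth in $y$, and its $y$-derivatives are Lipschitz in $(t,y)$. We have $|D^2W|\le2C_0$ for a constant $C_0$ independent of $\mu\in\RR_\varrho$. By dynamic programming, $W(t,\gamma(t))=w(t,\gamma(t))$. The function $W$ solves the linear equation
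\[
\partial_tW+\int h_t(y,DW,u)\,\mu_t(du)+V+\Pi=0,\qquad W(T,\cdot)=g.
\]
Hence $p(t):=DW(t,\gamma(t))$ satisfies
\begin{equation}\label{eq:adjoint}
\dot p=-\int\partial_xh_t(\gamma,p,u)\,\mu_t(du)-\nabla V(\gamma)-\nabla\Pi(t,\gamma).
\end{equation}
Let $y(\cdot)$ be the trajectory of another control $\mu'$ on $[t_0,T]$. Differentiating $W(t,y(t))$ shows that its cost is
\begin{equation}\label{eq:increment}
W(t_0,y(t_0))+\int_{t_0}^T\!\!\int h_t\big(y(t),DW(t,y(t)),u\big)\,(\mu'_t-\mu_t)(du)\,dt .
\end{equation}
Take $y(t_0)=\gamma(t_0)$, with $\mu'_t=\delta_u$ on a short interval and $\mu'_t=\mu_t$ elsewhere. It follows that $\mu_t$ is carried by the minimizers of $h_t(\gamma(t),p(t),\cdot)$ for a.e.\ $t$, which is (a). By (H2), each minimizer is an isolated zero of one of countably many maps, so there are countably many minimizers. We may therefore write $\mu_t=\sum_i\lambda_i(t)\delta_{u_i(t)}$, with measurable $\lambda_i$ and $u_i$, the points of positive weight being distinct.

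\emph{Step 2: second order.} Let $t_0$ be a Lebesgue point of all the $\lambda_i$ and $u_i$ at which (a) holds. Relabel the chosen atoms as $u_0,\dots,u_j$, and put $x=\gamma(t_0)$, $p=p(t_0)$, $Q=D^2W(t_0,x)$. Let $A$ be the set of times at which (a) holds and $\lambda_i(t)\ge\lambda_i(t_0)/2$ for $0\le i\le j$. It has density one at $t_0$.

Let $a:[0,1]\to\R^j$ satisfy $a(0)=0$ and $|\dot a|\le\delta$. If $\delta>0$ is small enough, then for all small $\tau>0$
\[
\mu'_t=\mu_t+\mathbf 1_{A\cap[t_0,t_0+\tau]}(t)\sum_{i=1}^j\dot a_i\Big(\frac{t-t_0}{\tau}\Big)\big(\delta_{u_i(t)}-\delta_{u_0(t)}\big)
\]
defines an element of $\RR_\varrho$. Start it from $y(t_0)=x+\tau\xi$, with $|\xi|\le\delta$. For $t=t_0+\tau s$ and $s\in[0,1]$, the state equation gives
\[
y(t)-\gamma(t)=\tau(\xi+v_{a(s)})+o(\tau).
\]
For $t\in A$, the function
\[
y\mapsto h_t(y,DW(t,y),u_i(t))-h_t(y,DW(t,y),u_0(t))
\]
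vanishes at $\gamma(t)$, by (a). Its gradient at $\gamma(t)$, as a function of $t$, has the Lebesgue value $\zeta_i+Qv_i$ at $t_0$. So the integral in \eqref{eq:increment} equals
\[
\tau^2\int_0^1(\zeta_{\dot a}+Qv_{\dot a})\cdot(\xi+v_a)\,ds+o(\tau^2).
\]
We expand $W(t_0,x+\tau\xi)$ and integrate the terms containing $Q$, to obtain
\begin{multline}\label{eq:general}
w(t_0,x+\tau\xi)\le w(t_0,x)+\tau p\cdot\xi+\frac{\tau^2}{2}\,Q(\xi+v_{a(1)})\cdot(\xi+v_{a(1)})\\
+\tau^2\int_0^1\zeta_{\dot a}\cdot(\xi+v_a)\,ds+o(\tau^2).
\end{multline}
The remainder is uniform in $\xi$ and $a(\cdot)$.

Given a small $(\xi,a)\in\R^d\times\R^j$, apply \eqref{eq:general} with $\tau=(|\xi|+|a|)/\delta$, the vector $\xi/\tau$ and the path $s\mapsto sa/\tau$. This proves (c).

Next take $\xi=0$ and the loops $a_i=\eps\sin2\pi s$, $a_k=\pm\eps(1-\cos2\pi s)$, the other components being zero. Then \eqref{eq:general} gives $\pm\pi\eps^2(\zeta_k\cdot v_i-\zeta_i\cdot v_k)\ge0$, that is,
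\begin{equation}\label{eq:goh}
\zeta_i\cdot v_k=\zeta_k\cdot v_i .
\end{equation}
This holds for any three atoms $u_0,u_i,u_k$ of $\mu_{t_0}$.

\emph{Step 3: the switching equations.} The function $H(t)=\min_{|u|\le\varrho}h_t(\gamma(t),p(t),u)$ is Lipschitz. Assume in addition that $t_0\in I$, that $H$ is differentiable at $t_0$, and that the equations for $\gamma$ and $p$ hold at $t_0$. For a fixed atom $u$ of $\mu_{t_0}$, the function $h_t(\gamma(t),p(t),u)-H(t)$ is non-negative and vanishes at $t_0$. Its derivative at $t_0$ is thus zero. Subtracting these relations for $u_i$ and $u_0$, we get
\[
\dot h_{t_0}(x,p,u_i)-\dot h_{t_0}(x,p,u_0)+\zeta_i\cdot\dot\gamma+v_i\cdot\dot p=0 .
\]
With sums over all the atoms other than $u_0$, we have
\[
\dot\gamma=\partial_ph_{t_0}(x,p,u_0)+\sum_k\lambda_kv_k,\qquad
\dot p=-\partial_xh_{t_0}(x,p,u_0)-\nabla\Pi-\nabla V-\sum_k\lambda_k\zeta_k .
\]
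The terms containing the weights cancel by \eqref{eq:goh}, and (b) follows.
\end{proof}

\section{Existence of generic potentials}\label{sec:generic}

We need to turn the equations $B_i=0$ into non-degenerate ones, for all environments at once. We work in an abstract setting, which also yields Proposition \ref{prop:H2}(3).

Let $\Y$ be $\T^d$ or $\R^n$. Let $\Omega$ be the product of $\Y$ with finitely many tori and Euclidean spaces, and let $y$ denote the $\Y$-component of $\omega\in\Omega$. Let $\DD\subset C^\infty(\Omega;\R^e)$ be the union of an increasing sequence of compact sets $\DD_N$.

An \emph{expression} is a formal quotient of two polynomials with rational coefficients. Their variables stand for the partial derivatives, of all orders $\ge0$, of $D\in\DD$ at $\omega$ and of $V\in C_b^\infty(\Y)$ at $y$. There are countably many expressions. They are added, multiplied, divided and differentiated with respect to $\omega$ by the usual rules. Once $D$ and $V$ are given, an expression is \emph{defined} where its denominator is non-zero, and there it is a smooth function of $\omega$. A \emph{field} is a vector field $Y$ on $\Omega$ whose components are expressions. We denote its $\Y$-component by $v(Y)$.

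An expression or a field has \emph{order $\le r$} if it contains no derivative of $V$ of order greater than $r$. Derivatives of $D$ are not counted. The \emph{$r$-symbol} at $\omega$ of an expression $\Phi$ of order $\le r$ is the homogeneous polynomial
\[
\sigma(\theta)=\sum_{|\kappa|=r}\frac{\partial\Phi}{\partial(\partial^\kappa V)}\,\theta^\kappa .
\]
If $Y$ also has order $\le r$, the chain rule shows that
\begin{equation}\label{eq:symbol}
Y\Phi\ \text{ has order }\le r+1\ \text{ and $(r+1)$-symbol }\ \sigma(\theta)\,(v(Y)\cdot\theta).
\end{equation}

\subsection{Proof of the absence of flat relations}

We call $V$ \emph{degenerate} if there are $D\in\DD$, $\omega\in\Omega$, $r\ge1$, and an expression $\Phi$ and a field $Y$ of order $\le r$, both defined at $\omega$, such that at $\omega$
\[
v(Y)\ne0,\qquad\text{the $r$-symbol $\sigma$ of $\Phi$ is non-zero},\qquad Y^i\Phi=0\ \text{ for all }i\ge0 .
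\]
The next proof is in the spirit of the fact that a generic smooth function is nowhere analytic \cite{Morg}.

\begin{lemma}\label{lem:flat}
The degenerate functions form a meagre subset of $C_b^\infty(\Y)$.
\end{lemma}

\begin{proof}
Fix $r$, $\Phi$, $Y$, an integer $N$ and an integer vector $\theta$. Let $\mathcal N$ be the set of those $V$ for which there are $D\in\DD_N$ and $\omega$, with Euclidean components bounded by $N$, such that:
\begin{itemize}
\item the denominators of $\Phi$ and $Y$, and the numbers $\sigma(\theta)$ and $v(Y)\cdot\theta$, have modulus at least $1/N$ at $\omega$;
\item $Y^i\Phi(\omega)=0$ for all $i\ge0$.
\end{itemize}
By compactness, $\mathcal N$ is closed. A non-zero polynomial is non-zero at some integer vector, so these countably many sets cover the degenerate functions. It remains to show that $\mathcal N$ has empty interior.

Give weight $l$ to the derivatives of $V$ of order $r+l$, for $l\ge1$. Applying $Y$ raises the total weight by at most one. By induction and \eqref{eq:symbol}, for $i\ge1$,
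\begin{equation}\label{eq:top}
Y^i\Phi=\sigma(\partial)\,(v\cdot\partial)^iV(y)+E_i,\qquad v=v(Y),
\end{equation}
where the coefficients of $\sigma$ and $v$ are not differentiated. The remainder $E_i$ is a polynomial of total weight at most $i$ in the derivatives of $V$ of orders $r+1,\dots,r+i-1$. Its coefficients are expressions of order $\le r$, whose denominators are products of those of $\Phi$ and $Y$.

Let $V_0\in C_b^\infty(\Y)$ and $K\ge r+1$. For integers $\nu\to\infty$, put
\[
V_\nu(y)=V_0(y)+(2\pi\nu)^{-K}\cos(2\pi\nu\,\theta\cdot y).
\]
These functions tend to $V_0$ in $C^{K-1}$ and are bounded in $C^K$. Their derivatives of order $K+1$ are $O(\nu)$. Suppose that $V_\nu\in\mathcal N$, and let $i=K+1-r\ge2$. At the corresponding $(D,\omega)$ we have $E_i=O(1)$. We also have $E_{i+1}=O(\nu)$, because two derivatives of order $K+1$ would have weight $2i>i+1$. With $s=2\pi\nu\,\theta\cdot y$, the equations $Y^i\Phi=Y^{i+1}\Phi=0$ and \eqref{eq:top} give
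\[
\sigma(\theta)(v\cdot\theta)^{i}\cos^{(K+1)}(s)=O(1/\nu),\qquad
\sigma(\theta)(v\cdot\theta)^{i+1}\cos^{(K+2)}(s)=O(1/\nu).
\]
So both $\sin s$ and $\cos s$ are $O(1/\nu)$, which is impossible for large $\nu$. As $K$ can be taken arbitrarily large, every neighbourhood of $V_0$ meets the complement of $\mathcal N$.
\end{proof}

\subsection{Proof of the reduction to regular equations}

The following elimination is modelled on Boardman's Jacobian extensions \cite{Boardman} and on the structure algorithm of control theory \cite{Singh}. The point is that it preserves the independence of the symbols.

\begin{proposition}\label{prop:elim}
Let $V$ be non-degenerate, $D\in\DD$ and $\omega\in\Omega$. Let $Y_1,\dots,Y_j$ be fields and $\Phi_1,\dots,\Phi_j$ expressions, all of order $\le1$ and defined at $\omega$. Assume that, at $\omega$, the vectors $v(Y_i)$ are linearly independent, the $\Phi_i$ vanish, and their $1$-symbols are linearly independent.

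Then there are expressions $G_1,\dots,G_j$, defined and vanishing at $\omega$, such that the matrix $(Y_kG_i)(\omega)$ is invertible. Each $G_i$ is a rational function over $\mathbb Q$, regular at $\omega$, of the iterated derivatives of the $\Phi$'s along the $Y$'s.
\end{proposition}

\begin{proof}
Let $E$ be the span of the vectors $Y_i(\omega)$. At stage $r\ge1$ we shall have an integer $s\ge1$ and:
\begin{enumerate}[(i)]
\item a list of $j-s$ expressions $G_i$ vanishing at $\omega$;
\item fields $Y^{(r)}_1,\dots,Y^{(r)}_s$ of order $\le r$, whose values at $\omega$ form a basis of $E\cap\bigcap_i\ker dG_i(\omega)$;
\item expressions $\Phi^{(r)}_1,\dots,\Phi^{(r)}_s$ of order $\le r$, vanishing at $\omega$, whose $r$-symbols $\sigma_1,\dots,\sigma_s$ are linearly independent.
\end{enumerate}
All these objects are defined at $\omega$. Stage $1$ consists of the data, with $s=j$. Note that a non-zero vector of $E$ has a non-zero $\Y$-component.

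At stage $r$, form the matrix $M_{ik}=Y^{(r)}_k\Phi^{(r)}_i$, and let $\rho$ be its rank at $\omega$. If $\rho=s$, add all the $\Phi^{(r)}_i$ to the list and stop. The list then has $j$ elements, whose differentials have no common kernel in $E$, as required.

If $\rho<s$, write $M$ in blocks $M^{11},M^{12},M^{21},M^{22}$, where $M^{11}$ has size $\rho\times\rho$. When $\rho>0$, first reorder rows and columns so that $M^{11}(\omega)$ is invertible. Put
\[
\mathsf A=\big(-M^{21}(M^{11})^{-1},\ \mathrm{Id}\big),\qquad
\mathsf B=\begin{pmatrix}-(M^{11})^{-1}M^{12}\\ \mathrm{Id}\end{pmatrix},\qquad
\mathsf C=M^{22}-M^{21}(M^{11})^{-1}M^{12}.
\]
Add $\Phi^{(r)}_1,\dots,\Phi^{(r)}_\rho$ to the list. For $1\le i\le s-\rho$, define
\[
Y^{(r+1)}_i=\sum_k\mathsf B_{ki}Y^{(r)}_k,\qquad \Phi^{(r+1)}_i=\mathsf C_{i1}.
\]
These have order $\le r+1$. Properties (i) and (ii) hold with $s-\rho$ in place of $s$. The Schur complement $\mathsf C$ vanishes at $\omega$, since $M(\omega)$ has rank $\rho$.

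A variation $\delta M$ of $M$ changes $\mathsf C$ by $\mathsf A\,\delta M\,\mathsf B$ to first order. By \eqref{eq:symbol}, the $(r+1)$-symbol of $\Phi_i^{(r+1)}$ is therefore
\[
\Big(\sum_k\mathsf A_{ik}\sigma_k(\theta)\Big)\,\big(v(Y^{(r+1)}_1)\cdot\theta\big).
\]
The matrix $\mathsf A$ has full row rank, and the last factor is a non-zero linear form. So these symbols are linearly independent, and (iii) holds.

Suppose that the procedure never stops. Then $s$ is eventually constant, so $\rho=0$ from some stage $r$ on. From then on the fields do not change, and $\Phi^{(r+i)}_1=(Y^{(r)}_1)^i\Phi^{(r)}_1$ vanishes at $\omega$ for every $i$. This makes $V$ degenerate, a contradiction. The last assertion is clear from the construction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:H2}]
(1) Take the components of $\partial_uh$.

(2) We follow an argument used by Wilkie \cite{Wilkie}. Fix $(x,p,m)$ and a minimizer $\bar u$. Let $\mathcal A$ be the $\mathbb Q$-algebra generated by the $u$-derivatives of $h$. Choose $G_1,\dots,G_i\in\mathcal A$ vanishing at $\bar u$ and with independent gradients there, with $i$ maximal. Suppose that $i<n$. Order the coordinates $u^1,\dots,u^n$ so that the Jacobian minor in the first $i$ of them is non-zero. Then
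\[
ZG=\det\frac{\partial(G_1,\dots,G_i,G)}{\partial(u^1,\dots,u^{i+1})}
\]
defines an analytic vector field, non-zero at $\bar u$, which maps $\mathcal A$ into itself. By maximality, $G(\bar u)=0$ implies $ZG(\bar u)=0$ for $G\in\mathcal A$. So $\partial_uh$ vanishes to infinite order, hence identically, along the orbit of $Z$ through $\bar u$. This orbit consists of minimizers, a contradiction.

(3) Take $\Y=\R^n$ and $\omega=(u,x,p)$, and let $\DD$ be the compact set $\{h(\cdot,\cdot,\cdot,m):m\in\PP(\T^d)\}$. By Lemma \ref{lem:flat}, the non-degenerate functions $R\in C_b^\infty(\R^n)$ form a residual set. At a minimizer of $h+R$, apply Proposition \ref{prop:elim} to $Y_i=\partial_{u^i}$ and $\Phi_i=\partial_{u^i}(h+R)$, whose $1$-symbols are the coordinates $\theta_i$. We obtain $n$ rational functions of the $u$-derivatives of $h+R$. Their numerators satisfy (H2).
\end{proof}

\section{Stratification of relaxed equilibria}\label{sec:strat}

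We now define $\VV$. For $1\le j\le d$, take $\Y=\T^d$ and $\Omega=\Omega_j$. Let $\DD_N$ be the set of maps
\[
\omega\mapsto\Big(\big(h(x,p,u_i,m)\big)_{0\le i\le j},\ \big(p\cdot f_1(x,u_i)+L_1(x,u_i)\big)_{0\le i\le j},\ \Pi_1(x)\Big),
\]
where $m\in\PP(\T^d)$ and, for all $k\ge1$,
\[
\|(f_1,L_1)\|_{C^k(\T^d\times\overline B_k)}\le N\ell_k,\qquad \|\Pi_1\|_{C^k}\le N\Gamma_{k,N}.
\]
These sets are compact by Ascoli's theorem. Let $\VV$ be the set of potentials that are non-degenerate for every $j$. By Lemma \ref{lem:flat} it is residual, and it depends only on $f$ and $L$.

Fix $V\in\VV$ and a plan $P$ on $\T^d\times\RR_\varrho$ as in Theorem \ref{thm:main}. Let $(m,\Pi)$ be its environment, with $\Pi=0$ for an equilibrium and $\Pi$ given by Lemma \ref{lem:planner} for an optimal plan. For every $t\in I$, the triple $(h_t,\dot h_t,\Pi(t,\cdot))$ defines an element of $\DD$. With this choice, $S_i$, $v_i$, $\zeta_i$ and $B_i$ are expressions.

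\subsection{Proof of the rectifiability of the chattering set}

For $t\in I$, let $Z^j_t$ be the set of all $\omega\in\Omega_j$ which satisfy (a), (b) and (c) of Proposition \ref{prop:opt} and for which $v_1,\dots,v_j$ are linearly independent.

\begin{proposition}\label{prop:rect}
For every $t\in I$, the set $Z^j_t$ is countably $(d-j)$-rectifiable.
\end{proposition}

\begin{proof}
We write tangent vectors to $\Omega_j$ as $X=(\xi,\eta,\upsilon)$, following the variables $x$, $p$ and $\mathbf u=(u_0,\dots,u_j)$. Put $\lambda=2C_0+1$.

\emph{Step 1: regular equations.} Let $\omega\in Z^j_t$. Applying (H2) to each $u_i$ gives a list $G^0$ of $n(j+1)$ expressions, free of $V$, such that $G^0(\omega)=0$ and $\partial_{\mathbf u}G^0(\omega)$ is invertible. Define the fields
\[
Y_i=\Big(v_i,\ -\zeta_i,\ -(\partial_{\mathbf u}G^0)^{-1}\big(\partial_xG^0\,v_i-\partial_pG^0\,\zeta_i\big)\Big),\qquad1\le i\le j,
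\]
so that $Y_iG^0=0$. By \eqref{eq:B}, the $1$-symbol of $B_i$ is $-v_i\cdot\theta$. Hence Proposition \ref{prop:elim} applies to the $Y_i$ and the $B_i$. Call $G^1$ the resulting list, and let $G=(G^0,G^1,S_1,\dots,S_j)$. Then $G(\omega)=0$.

We claim that the linear map
\[
\ker dG(\omega)\times\R^j\ni(X,a)\longmapsto(\xi+v_a,\ \eta-\zeta_a)
\]
is injective. If the image is zero, then $dG^0(X)=0$ forces $X=-\sum a_iY_i$, and then $dG^1(X)=0$ forces $a=0$. So there is an integer $k$ such that
\begin{equation}\label{eq:transv}
|\xi+v_a|^2+|\eta-\zeta_a|^2\ge\frac{3(1+\lambda^2)}{k}\,(|X|^2+|a|^2)
\quad\text{for all }X\in\ker dG(\omega),\ a\in\R^j .
\end{equation}
By (c), there is then an integer $l$ such that \eqref{eq:star} holds with the remainder $(|\xi|^2+|a|^2)/k$ whenever $|\xi|+|a|\le1/l$.

There are countably many triples $(G,k,l)$. It is therefore enough to treat the set $Z$ of those $\omega\in Z^j_t$ for which a given triple has all these properties.

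\emph{Step 2: secant directions.} Fix $\omega\in Z$. Let $\omega^\nu\in Z\setminus\{\omega\}$ tend to $\omega$, put $\tau_\nu=|\omega^\nu-\omega|$, and suppose that $(\omega^\nu-\omega)/\tau_\nu$ tends to a unit vector $X=(\xi,\eta,\upsilon)$. Then $X\in\ker dG(\omega)$. Since $\partial_{\mathbf u}S_i(\omega)=0$ by (a), the relations $dS_i(X)=0$ read
\begin{equation}\label{eq:tangent}
\zeta_a\cdot\xi+v_a\cdot\eta=0\qquad\text{for all }a\in\R^j .
\end{equation}
Fix $a\in\R^j$. Use \eqref{eq:star} at $\omega$ with the increment $(x^\nu-x,\tau_\nu a)$, and at $\omega^\nu$ with the opposite increment. When we add the two inequalities, the values of $w$ cancel. Dividing by $\tau_\nu^2$ and passing to the limit, we find
\[
\eta\cdot\xi\le2C_0|\xi+v_a|^2+\zeta_a\cdot(2\xi+v_a)+\tfrac2k(|\xi|^2+|a|^2).
\]
By \eqref{eq:tangent}, this is the same as
\begin{equation}\label{eq:mono}
(\eta-\zeta_a)\cdot(\xi+v_a)\le2C_0|\xi+v_a|^2+\tfrac2k(|\xi|^2+|a|^2).
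\end{equation}

\emph{Step 3: a projection onto $\R^{d-j}$.} Taking $\xi=0$ in \eqref{eq:star} and using homogeneity gives $\zeta_a\cdot v_a\ge-2C_0|v_a|^2$. Thus $(\zeta_a+\lambda v_a)\cdot v_a\ge|v_a|^2$, and the space
\[
F=\{\zeta_a+\lambda v_a:a\in\R^j\}\subset\R^d
\]
has dimension $j$. Let $\Lambda_\omega X$ be the class of $\eta-\lambda\xi$ in $\R^d/F\simeq\R^{d-j}$.

We claim that $\Lambda_\omega X\ne0$ for every limit direction $X$ of Step 2. Otherwise $\eta-\zeta_a=\lambda(\xi+v_a)$ for some $a$. Then \eqref{eq:mono} gives $|\xi+v_a|^2\le\frac2k(|\xi|^2+|a|^2)$, and so
\[
|\xi+v_a|^2+|\eta-\zeta_a|^2\le\frac{2(1+\lambda^2)}{k}\,(|X|^2+|a|^2).
\]
This contradicts \eqref{eq:transv}.

\emph{Step 4: conclusion.} By Step 3 and compactness of the sphere, $|\omega'-\omega|\le C_\omega|\Lambda_\omega(\omega'-\omega)|$ for all $\omega'\in Z$ close to $\omega$. Approximating $\Lambda_\omega$, we find a rational matrix $\Lambda$ with $d-j$ rows and an integer $N$ such that
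\[
|\omega'-\omega|\le N|\Lambda(\omega'-\omega)|\qquad\text{for all }\omega'\in Z\text{ with }|\omega'-\omega|\le1/N .
\]
Split $Z$ according to the pair $(\Lambda,N)$, and then into countably many sets of diameter less than $1/N$, each contained in a coordinate cube. On each such set, $\Lambda$ is injective and has a Lipschitz inverse, defined on a subset of $\R^{d-j}$. When $j=d$, each set has at most one point.
\end{proof}

\subsection{Proof of the main results}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $t\in I$, let $\Sigma^j_t$ be the projection of $Z^j_t$ on $\T^d$. For $t\notin I$, let it be empty. It is countably $(d-j)$-rectifiable by Proposition \ref{prop:rect}.

The set $\{(t,\omega):t\in I,\ \omega\in Z^j_t\}$ is Borel. Indeed, (c) says that for every $k$ there is $l$ for which a closed condition holds, and the other conditions are plainly Borel. Hence $\{(t,x):x\in\Sigma^j_t\}$ is universally measurable.

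The curve $m$ solves the continuity equation with the bounded field
\[
b(t,x)=\int f(x,u,m_t)\,\hat\mu_{t,x}(du).
\]
By the superposition principle, there is a probability $\hat P$ on integral curves of $b$ with time marginals $m_t$. To each such curve $\gamma$ attach the control $\mu^\gamma=dt\otimes\hat\mu_{t,\gamma(t)}\in\RR_\varrho$, whose trajectory from $\gamma(0)$ is $\gamma$. By the definition of $\hat\mu$, the mean of the cost \eqref{eq:envcost} is the same under $\hat P$ as under $P$. The initial laws agree, and $P$ is carried by optimal pairs. Therefore $(\gamma(0),\mu^\gamma)$ is optimal for $\hat P$-a.e.\ $\gamma$.

Apply Proposition \ref{prop:opt} to such a pair. For a.e.\ $t$ with $\dd(t,\gamma(t))\ge j$, the atomic measure $\hat\mu_{t,\gamma(t)}$ has $j+1$ atoms with affinely independent velocities. Together with $(\gamma(t),p(t))$ they form a point of $Z^j_t$, so $\gamma(t)\in\Sigma^j_t$. By Fubini's theorem, the set $\{(t,x):\dd(t,x)\ge j,\ x\notin\Sigma^j_t\}$ is null for $m_t(dx)\,dt$.
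\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:strict}]
For $m_t(dx)\,dt$-a.e.\ $(t,x)$ with $x\notin\Sigma^1_t$, we have $\dd(t,x)=0$. That is, $f(x,\cdot,m_t)$ is constant on $\operatorname{spt}\hat\mu_{t,x}$. The previous proof also shows that, for almost every $(t,x)$, all the points of this support minimize $p\cdot f+L$ for one and the same $p$. So $L(x,\cdot,m_t)$ is constant on it too.

Let $\alpha(t,x)$ be the first point of $\operatorname{spt}\hat\mu_{t,x}$ in the lexicographic order. This is a bounded Borel map. Since $\mu_t$ is carried by $\operatorname{spt}\hat\mu_{t,\gamma(t)}$ almost surely, \eqref{eq:feedback} follows. If $m_t(\Sigma^1_t)=0$ for a.e.\ $t$, then \eqref{eq:feedback} holds for almost every agent at a.e.\ time. The replacement then changes neither trajectories nor costs, and hence not the flow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
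Write $x=(x',x'')\in\T^j\times\T^{d-j}$ and let $n=j$. Choose a closed ball in $(-1,1)^j$, with centre $b$ and radius $2r_0$, which meets no proper affine subspace spanned by points of $\{-1,1\}^j$. For any smooth kernel $K$ on $\T^d\times\T^d$, put
\[
f=(u-b,0),\qquad L=\sum_{i=1}^j\big((u^i)^2-1\big)^2+\eps\int K(x,y)\,m(dy),\qquad V_0=\sum_{i=1}^j(1-\cos2\pi x_i).
\]
Assumptions (H1), (H3) and (H4) are clear, and (H2) follows from Proposition \ref{prop:H2}(2).

Let $V$ lie in a small $C^2$-neighbourhood of $V_0$, let $\eps$ be small, and let $m$ be the flow of an equilibrium. Put $U(t,x)=V(x)+\eps\int K(x,y)\,m_t(dy)$. The function $U(t,\cdot,x'')$ has a unique minimum point $\psi(t,x'')$, which is non-degenerate and smooth in $x''$. Moreover
\[
c\,\mathrm{dist}(x',\psi)^2\le U(t,x',x'')-U(t,\psi,x'')\le C\,\mathrm{dist}(x',\psi)^2,
\]
with $c,C>0$ independent of $T$ and $m$. By \eqref{eq:adjoint} and Proposition \ref{prop:opt}(a), optimal controls are bounded by a constant depending only on $T$. So $\psi$ is $\eps C_T$-Lipschitz in time. Once $T$ is chosen, we take $\eps$ so small that $\eps C_T\le r_0$.

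The coordinate $x''$ of an agent is constant. Subtracting $U(t,\psi,x'')$ from its running cost therefore does not change its optimal controls, and makes the running cost non-negative. Any velocity in $\R^j\times\{0\}$ of norm at most $2r_0$ is obtained at no control cost by mixing points of $\{-1,1\}^j$. So the agent can approach $\psi$ at relative speed $r_0$ and then follow it.

Along an optimal trajectory, let $\Delta(t)$ be the distance from $x'$ to $\psi$, and let $\beta(t)$ be the remaining cost. The strategy just described gives $\beta\le C'\Delta^3$. On the other hand $-\dot\beta\ge c\Delta^2$, whence $-\dot\beta\ge c'\beta^{2/3}$. As $\beta(0)$ is bounded, $\beta$ vanishes after a time $T_0$ independent of $T$. Take $T=T_0+1$.

On $[T_0,T]$, almost every agent is at $(\psi(t,x''),x'')$. Thus $m_t$ is the image of the Lebesgue measure of $\T^{d-j}$ under a smooth graph map, which is (2). For a.e.\ such $t$, the measure $\mu_t$ is carried by $\{-1,1\}^j$ and has barycentre $b+\partial_t\psi$. This point lies in the chosen ball, so the support of $\mu_t$ affinely spans $\R^j$. This is (1).
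\end{proof}

\appendix

\section{Notations and measure theory}\label{app:not}

\begin{itemize}
\item $\PP(X)$ is the set of Borel probabilities on $X$, and $d_1$ is the Kantorovich--Rubinstein distance.
\item $C^\infty$ carries the topology of locally uniform convergence of all derivatives. $C^\infty_b$ is the Fr\'echet space of smooth functions with bounded derivatives of all orders, with uniform convergence of each derivative. A set is \emph{residual} if its complement is meagre, that is, a countable union of nowhere dense sets. By Baire's theorem, a residual set is dense.
\item A set is \emph{countably $k$-rectifiable} if it is covered by countably many Lipschitz images of subsets of $\R^k$. For $k=0$ this means countable.
\item The projection of a Borel subset of a product of Polish spaces is measurable for the completion of every finite Borel measure.
\item \emph{Superposition principle} \cite[Theorem 8.2.1]{AGS}. Let $b$ be a bounded Borel field, and let $m$ be a narrowly continuous curve of probabilities with $\partial_tm+\operatorname{div}(bm)=0$. Then some probability on continuous curves has time marginals $m_t$ and is carried by absolutely continuous solutions of $\dot\gamma=b(t,\gamma)$. The case of $\T^d$ follows from the Euclidean one by a smooth embedding.
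\end{itemize}

\section{Proof of Lemma \ref{lem:planner}}\label{app:planner}

Let $P$ be an optimal plan on $\T^d\times\RR_\varrho$. Write $m=m^P$ and $\gamma=\gamma^m_{x,\mu}$. We look for a bounded Borel function $p(t;x,\mu)$ solving \eqref{eq:adjoint}, with $p(T)=\nabla g(\gamma(T))$ and
\begin{equation}\label{eq:price}
\Pi(t,y)=\iint\big(p(t)\cdot f'+L'\big)(\gamma(t),u,m_t,y)\,\mu_t(du)\,P(dx,d\mu).
\end{equation}
This is a linear backward equation with bounded coefficients, so Picard iteration gives a solution. The bound on $\Pi$ in the lemma follows from \eqref{eq:price}.

Let $P'$ be another plan and $P^\eps=P+\eps(P'-P)$. Let $m^\eps$ be the flow of $P^\eps$ and $\gamma^\eps=\gamma^{m^\eps}_{x,\mu}$. By Gronwall's lemma, $d_1(m^\eps_t,m_t)$ and $|\gamma^\eps(t)-\gamma(t)|$ are $O(\eps)$, uniformly on the supports of $P$ and $P'$. Hence
\begin{equation}\label{eq:lin}
0\le\int J^{m^\eps}dP^\eps-\int J^mdP=\eps\int J^m\,d(P'-P)+\int(J^{m^\eps}-J^m)\,dP+O(\eps^2).
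\end{equation}
In the last integral write $L=h-p\cdot f$, and integrate the term $p\cdot(\dot\gamma^\eps-\dot\gamma)$ by parts. By \eqref{eq:adjoint}, (H3) and \eqref{eq:price}, that integral equals
\[
-\int_0^T\!\!\int\nabla\Pi(t,\gamma)\cdot(\gamma^\eps-\gamma)\,dP\,dt+\int_0^T\!\!\int\Pi(t,y)\,(m^\eps_t-m_t)(dy)\,dt+o(\eps).
\]
Since $m^\eps_t$ is the law of $\gamma^\eps(t)$ under $P^\eps$,
\[
\int\Pi(t,y)\,(m^\eps_t-m_t)(dy)=\int\nabla\Pi(t,\gamma)\cdot(\gamma^\eps-\gamma)\,dP+\eps\int\Pi(t,\gamma)\,d(P'-P)+O(\eps^2).
\]
The gradient terms cancel. Dividing \eqref{eq:lin} by $\eps$, we see that $P$ minimizes the mean of the cost \eqref{eq:envcost} among all plans, with $(m,\Pi)$ frozen.

This cost is continuous on each $\T^d\times\RR_N$, and $\RR_N$ is separable. If a set of non-optimal pairs had positive $P$-measure, one fixed control would be strictly better on a subset of positive measure. Switching to it there would lower the mean cost, a contradiction. \qed

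\section{Bounded controls and existence}\label{app:exist}

Let $E(\mu)=\int|u|^q\,d\mu$.

\begin{proposition}
Assume (H1) and (H4), and fix $V$. There is $\varrho$, independent of $x$ and $m$, such that every control of finite energy $E$ outside $\RR_\varrho$ costs strictly more than some control in $\RR_\varrho$. For every $m_0$, there exist a relaxed equilibrium and an optimal plan.
\end{proposition}

In particular, the energy constraint imposed in \cite{MWX} is inactive once the budget is at least $T\varrho^q$. The equilibria defined there, for the running cost $L+V$ and $g=0$, are then the ones studied here.

\begin{proof}
Given $E_0$ and $\varrho$, we define a control $\mu^\flat\in\RR_\varrho$ and a number $\delta(\mu)$.

If $E(\mu)>E_0$, let $\mu^\flat=dt\otimes\delta_0$ and $\delta(\mu)=\int(1+|u|^{q_0})\,d\mu$. The cost drops by at least $E(\mu)/C-C'$, while $\delta(\mu)\le C'(1+E(\mu)^{q_0/q})$.

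If $E(\mu)\le E_0$, obtain $\mu^\flat$ by moving the mass of $\{|u|>\varrho\}$ to $u=0$, and let $\delta(\mu)=\int_{|u|>\varrho}(1+|u|^{q_0})\,d\mu$. The trajectory moves by at most $C'\delta(\mu)$. So the cost drops by at least
\[
\int_{|u|>\varrho}\big(|u|^q/C-C'\big)\,d\mu-C'(1+E_0)\,\delta(\mu).
\]

Given $M>0$, we can therefore choose $E_0$, and then $\varrho$, so that
\begin{equation}\label{eq:trunc}
J^m(x,\mu^\flat)\le J^m(x,\mu)-M\delta(\mu)\qquad\text{for all }x,\ m,\ \mu .
\end{equation}
As $\delta(\mu)>0$ outside $\RR_\varrho$, this proves the first assertion.

On $\RR_\varrho$, the trajectory and the cost depend continuously on $(x,\mu,m)$. Consider the compact convex set of curves $m$ starting at $m_0$ with Lipschitz constant at most $\sup_{|u|\le\varrho}|f|$. To $m$ associate the curves of laws of $\gamma^m_{x,\mu}(t)$ under the plans carried by minimizers of $J^m$. This correspondence has a closed graph and non-empty convex values. The Kakutani--Fan--Glicksberg theorem gives an equilibrium.

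For the planner, consider a plan $P$ that costs no more than the zero control. Its mean energy is bounded independently of $M$. Replacing each $\mu$ by $\mu^\flat$ moves the flow by at most $C'\int\delta\,dP$, by Gronwall's lemma. Since $E(\mu^\flat)\le E(\mu)$, this change of flow alters the mean cost by at most $C''\int\delta\,dP$, with $C''$ independent of $M$. Take $M>C''$ in \eqref{eq:trunc}. The infimum over all plans then equals the infimum over plans on $\T^d\times\RR_\varrho$, which is attained by compactness and continuity.
\end{proof}

\end{document}
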